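# LIMITS OF DISCOUNT OPTIMAL POLICIES IN ANALYTIC MARKOVIAN DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## Summary

As the future is discounted less and less, one hopes that the best decision in each state settles down. Ross asserted in 1968 that, under a boundedness and equicontinuity condition, this happens along some sequence of discount factors, whatever the state space. We examine how far the assertion can be carried.

Suppose that the state lies in a cube of any dimension, that there are finitely many actions, and that the costs and transition densities are real analytic. Then much more is true. The optimal actions at each state change a bounded number of times as the discount factor β runs over (0,1). The volume of the states that have not yet settled is eventually at most the reciprocal of some iterated logarithm of 1/(1−β).

This rate cannot be improved over the class. For every number of iterations of the logarithm we construct a process with polynomial data that converges that slowly. Two further examples show that Ross's assertion can fail if there is no density, or if the data are only infinitely differentiable.

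## 1. Introduction

A process has a Borel state space $X$, a finite action set $A$, bounded costs $C(x,k)$ and transition laws $P(\cdot|x,k)$. Let $V_\beta$ be the minimal expected $\beta$-discounted cost. By Blackwell [3], a stationary deterministic policy is $\beta$-optimal exactly when, at every $x$, it chooses an action minimizing
$$C(x,k)+\beta\int V_\beta(y)\,dP(y|x,k).\tag{1}$$
Order the actions, and let $R_\beta(x)$ be the first minimizer. Policies *converge* if the action at each state is eventually constant.

Theorem 4(i) of Ross [13] asserts that some sequence of $\beta_r$-optimal policies, with $\beta_r\to1$, converges whenever the functions $V_\beta-V_\beta(0)$ are uniformly bounded and equicontinuous. For the proof it refers to the denumerable case [12], where a diagonal argument is available. Later work on general state spaces, by Schäl [14] and by Feinberg, Kasyanov and Zadoianchuk [9], obtains average optimal actions as accumulation points along sequences that depend on the state. Yushkevich [15] constructs Blackwell optimal policies in Borel models. These are eventually as good as each fixed competitor, but need not be limits of the $R_\beta$.

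For finite $X$, convergence follows from the rationality of discounted costs (Blackwell [2]). Semialgebraic and o-minimal forms of that argument are due to Bewley and Kohlberg [1], Bolte, Gaubert and Vigeral [4], and Grand-Clément, Petrik and Vieille [10]. They require finitely many states, so that the optimality equation has finitely many unknowns.

Call a process **analytic** if $X=[0,1]^d$ and
$$P(dy|x,k)=\alpha\,\delta_0(dy)+p(y|x,k)\,dy,$$
where $0\le\alpha<1$ is constant, and $C(\cdot,k)$ and $p(\cdot|\cdot,k)$ are real analytic near $X$ and $X\times X$. When $\alpha>0$, Assumption (I) of [13] holds.

Section 2 states the convergence theorem for analytic processes. Section 3 gives the matching lower bound and the counterexamples. Sections 4–6 supply the main step, which is that the solutions of the optimality equation lie in a finite dimensional analytic family, although the kernels may have infinite rank.

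*Subanalytic* will mean globally subanalytic. *Definable* will mean definable in $\mathbb R_{\rm an,exp}$, the real field with the subanalytic functions and the exponential. We use three published results.

**(O1)** [8] Definable sets are Borel. The members of a definable family have a bounded number of connected components. A definable function of one variable is eventually bounded by an iterate of the exponential.

**(O2)** [6] If $F(s,y)$ is bounded and subanalytic, then $\int_XF(s,y)\,dy$ is definable in $s$.

**(O3)** [11] Let $g_1,\dots,g_r$ be subanalytic functions of $(t',t_d)$, with $t_d$ bounded. Apart from finitely many graphs over $t'$, their domain splits into finitely many subanalytic cells of the following kind. A substitution $t_d=\tau(t')\pm b(t')z^m$ turns the fibre into $\lambda(t')<z<1$, with $\lambda\ge0$, and
$$g_j=c_j(t')\,z^{n_j}\,U_j\big(v(t'),z,\lambda(t')/z\big),\qquad n_j\in\mathbb Z .$$
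The functions of $t'$ are subanalytic, $\tau,b,v$ are bounded, and $U_j$ is analytic and nonzero near the closure of the range of its argument.

(The centre $\tau$ may be taken bounded because, where it is large, $|t_d-\tau|^s/|\tau|^s$ is an analytic unit in $t_d$ and $1/\tau$.)

## 2. Convergence of Discount Optimal Policies

Write $\log_n$ for the $n$-fold iterated logarithm.

**Theorem 1:** For every analytic process:

(i) $V_\beta(x)$ and $R_\beta(x)$ are definable functions of $(x,\beta)\in X\times(0,1)$.

(ii) There is an $N$ such that, for every $x$, the set of minimizers of (1) changes at most $N$ times as $\beta$ runs over $(0,1)$. The limit $R^*=\lim_{\beta\to1}R_\beta$ exists and is average cost optimal.

(iii) There is an $n$ such that, for all $\beta$ near 1,
$$\operatorname{vol}\{x:R_\beta(x)\ne R^*(x)\}\le 1\big/\log_n\tfrac1{1-\beta}.$$

Choose a bounded convex neighbourhood $\Omega\subset\mathbb C^d$ of $X$, symmetric under conjugation, such that the data are holomorphic near $\overline\Omega$ and $\overline\Omega\times\overline\Omega$. Let $B$ be the Banach space of bounded holomorphic functions on $\Omega$ that are real at real points. Fix an action $k_0$ and put
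$$q_k(x,y)=p(y|x,k)-p(y|0,k_0),\qquad L_ku=\int_Xq_k(\cdot,y)u(y)\,dy .$$
The operator $L_k:L^1(X)\to B$ is compact and annihilates constants. The function $Q_\beta(x,k)=C(x,k)+\beta L_kV_\beta(x)$ differs from (1) by a constant. As an element of $B^A$ it solves
$$Q_k=C(\cdot,k)+\beta L_k\big(\min_jQ_j\big).\tag{2}$$

Each density is analytic and nonzero, hence positive almost everywhere. By compactness, any two transition laws have total variation distance at most some $\gamma<1$. Thus the oscillation of $L_ku(x)$ over $X\times A$ is at most $\gamma$ times that of $u$. It follows that (2) has only one bounded solution on $X$, and that $\{Q_\beta\}$ is relatively compact in $B^A$.

For a measurable rule $R$, put $(\Lambda_Rg)_k=\beta L_k\big(g_{R(\cdot)}(\cdot)\big)$. The same estimate gives
$$\sup_{R,\beta}\|(I-\Lambda_R)^{-1}\|<\infty ,\tag{3}$$
also when $A$ is replaced by a subset.

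**Theorem 2:** For every analytic process there are finitely many closed finite dimensional cubes $Z_i$, and maps $\Psi_i$ into $B^A$ analytic near $Z_i$, such that each $Q_\beta$, $0<\beta<1$, lies in some $\Psi_i(Z_i)$.

This is proved in Section 6.

**Proof of Theorem 1:** By (O2), the set of $(\beta,\xi)$ for which $\Psi_i(\xi)$ solves (2) on $X$ is definable. For such pairs $\Psi_i(\xi)=Q_\beta$, and every $\beta$ occurs for some $i$. Hence $Q_\beta(x,k)$ and $R_\beta(x)$ are definable. By (O2) again, so is
$$V_\beta=\min_kQ_\beta(\cdot,k)+\frac\beta{1-\beta}\int\min_kQ_\beta(y,k)\,dP(y|0,k_0).$$

The bound $N$ and the existence of $R^*$ follow from (O1). Let $Q_1$ be a limit point of $Q_\beta$ as $\beta\to1$, and let $f=\min_kQ_1(\cdot,k)$. Equation (2) at $\beta=1$ is the average cost optimality equation for $f$, with constant $\int f\,dP(\cdot|0,k_0)$. The policy $R^*$ attains its minimum, so it is optimal by Theorem 1 of [13].

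The sets $\{R_\beta\ne R_{\beta'}\}$ belong to subanalytic families indexed by $(\xi,\xi')$, so their volume is definable in $(\beta,\beta')$. Its limit as $\beta'\to1$ is the volume $\Delta(\beta)$ in (iii). Thus $\Delta$ is definable, and it tends to 0. The function
$$s\mapsto\inf\{T\ge1:\ \Delta(\beta)\le1/s\text{ whenever }(1-\beta)^{-1}>T\}$$
is eventually less than an iterated exponential by (O1), which gives (iii). QED.

## 3. Lower Bounds and Counterexamples

**Theorem 3:** For every $n\ge1$ there is an analytic process with polynomial data, $\alpha=\frac12$, dimension $2n+3$ and $2^{n+1}$ actions, with the following property. For all $\beta$ near 1, every $\beta$-optimal stationary deterministic policy differs from $R^*$ on a set of volume at least $1/\log_n\frac1{1-\beta}$.

**Proof:** Write the state as $(x_*,x_0,x_0',\dots,x_n,x_n')$ and the action as $(k_0,\dots,k_n)\in\{0,1\}^{n+1}$. Put $\bar y=y-\frac12$ and $\kappa=1/(4n+4)$, and let
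$$C(x,k)=12x_*/\kappa+k_0(x_0x_0'-1),$$
$$p(y|x,k)=\tfrac12+\kappa k_0\bar y_*-\kappa\sum_{m=1}^nk_m\,(x_mx_m'\,\bar y_{m-1}+y_{m-1})\,\bar y'_{m-1}.$$
This density is positive. Its perturbing terms have mean zero and involve disjoint groups of the $y$ coordinates. Define
$$I_1(t)=\iint\bar y\,\bar y'\,(t-yy')_+\,dy\,dy',\qquad I_2(t)=\iint y\,\bar y'\,(t-yy')_+\,dy\,dy'.$$
As $t\to0$, the integrals of $(t-yy')_+$ against $1$, $y$ and $yy'$ are respectively $\frac12t^2\log\frac1t+\frac34t^2$, $\frac12t^2-\frac16t^3$ and $O(t^3\log\frac1t)$. Hence $I_1\sim\frac18t^2\log\frac1t$ and $I_2\sim-\frac14t^2$.

Substitution in the optimality equation shows that, for $\beta$ near 1,
$$V_\beta(x)=\text{const}+12x_*/\kappa+\sum_{m=0}^n\min\{0,\ a_m(x_mx_m'-t_m)\},$$
and that the coefficient of $k_m$ in (1) is $a_m(x_mx_m'-t_m)$. Here $a_0=1$, $t_0=1-\beta$, and
$$a_m=\beta\kappa\,a_{m-1}I_1(t_{m-1})>0,\qquad t_m=-\frac{I_2(t_{m-1})}{I_1(t_{m-1})}\sim\frac2{\log(1/t_{m-1})}.$$
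Therefore $t_n\sim2/\log_n\frac1{1-\beta}$. On $\{0<x_nx_n'<t_n\}$ every $\beta$-optimal action has $k_n=1$, while $R^*$ has $k_n=0$. This set has volume at least $t_n$. QED.

The next two examples are elementary and serve to delimit the hypotheses.

**Theorem 4:** In each of the following classes there is a process that satisfies Assumption (I) and the hypotheses of Theorem 4 of [13], but has no convergent sequence of $\beta_r$-optimal stationary deterministic policies with $\beta_r\to1$:

(i) processes on a circle and one extra point, with analytic costs and motions but no density;

(ii) two-action processes on $[0,1]$ of the form in Section 1, with $C^\infty$ in place of analytic data.

**Proof:** (i) The extra state $o$ is absorbing and costs 1. At $x\in\mathbb R/\mathbb Z$ one may stop, paying $-\cos2\pi x$ and moving to $o$. One may instead choose a sign, pay nothing, and move to $x\pm a$ or to $o$ with equal probabilities. Here $a$ is irrational. Put $\lambda=\beta/2$ and $\tau=\lambda/(1-\lambda)<1$. The optimality equation gives
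$$V_\beta(o)-V_\beta(x)-\frac1{1-\lambda}=\max_{n\in\mathbb Z}\lambda^{|n|}\big(\cos2\pi(x+na)-\tau\big)>0 .$$
These functions are uniformly bounded and uniformly Lipschitz.

Outside a countable set the maximizer $n(x)$ is unique. The only optimal action is then its sign, with zero meaning stop. We have $n(-x)=-n(x)$, and $n(x+a)=n(x)-1$ when $n(x)>0$. The measure of $\{n=0\}$ tends to zero as $\beta\to1$. A pointwise limit of the sets $\{n>0\}$ would therefore have measure $\frac12$ and be invariant under the rotation up to null sets. This contradicts ergodicity.

(ii) Take $\alpha=\frac12$, $p(y|x,k)=\frac12+kq(x,y)$ and $C(x,k)=kb(x)$ for $k=0,1$. Let $u_{-1},u_0,u_1,\dots$ be smooth probability densities with disjoint supports in $[0,\frac12]$. Let $\chi$ be smooth, zero on $[0,\frac12]$ and one on $[\frac34,1]$. With $s_n=1-2^{-n}$ and sums over $n\ge1$, put
$$b=-u_0-\sum\varepsilon_ns_nu_n,$$
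$$q(x,y)=\frac{u_{-1}(y)-u_0(y)}{\|u_0\|_2^2}\sum\varepsilon_nu_n(x)+\chi(x)\sum\varepsilon_n\cos(2^{n+1}\pi x)\,\big(u_n(y)-u_{-1}(y)\big).$$
Choose $\varepsilon_n>0$ so small that the series converge in $C^\infty$ and $|q|\le\frac14$.

The coefficient $D$ of $k$ in (1) satisfies $D=b+\beta\int q(\cdot,y)\min(0,D(y))\,dy$. Also $V_\beta-\min(0,D)$ is constant, which gives boundedness and equicontinuity. On the supports of $u_{-1}$, $u_0$ and $u_n$, we find in turn $D=0$, $D=-u_0$ and $D=\varepsilon_n(\beta-s_n)u_n$. So on $[\frac34,1]$,
$$D(x)=-\beta\sum\varepsilon_n^2\|u_n\|_2^2\,(s_n-\beta)_+\cos(2^{n+1}\pi x).$$
This is continuous, nonzero and of mean zero, with a period that tends to zero as $\beta\to1$. Given $\beta_r\to1$, Baire's theorem yields an $x$ at which $D$ is positive for infinitely many $r$ and negative for infinitely many $r$. QED.

## 4. Elements Depending on Finitely Many Parameters

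Fix an ultrafilter on $(0,1)$, and write ${}^*E$ for the ultrapower of $E$. We use *standard*, *internal*, *finite*, *infinitesimal*, $O$, $o$ and the standard part $\operatorname{st}$ in their usual senses. Banach spaces are real and standard, and analytic maps are standard. From now on a *subanalytic* object is a fibre, at a hyperreal parameter, of a standard subanalytic family. *Bounded* means bounded by a standard constant.

Let $H(\Omega';E)$ be the space of bounded holomorphic maps from $\Omega'$ to the complexification of $E$ that take real points into $E$. Weierstrass preparation and division are given by Cauchy integrals. They therefore apply to $E$-valued dividends. On a suitably smaller polydisc, they depend analytically on the functions involved, near any given regular divisor.

Call $e\in{}^*E$ **tame** if $e=\Psi(\xi)$, where $\Psi:(\mathbb R^m,0)\to E$ is an analytic germ and $\xi$ is infinitesimal. Finite hyperreals are tame. Tuples of tame elements are tame, and so is the image of a tame $e$ under a map analytic near $\operatorname{st}e$.

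**Lemma 1:** For finitely many analytic germs $(\mathbb R^m,0)\to E$, there are analytic germs $U_1,\dots,U_r$, linearly independent at $0$, such that each given germ is $\sum a_iU_i$ with analytic scalars $a_i$. Consequently, a ${}^*\mathbb R$-linear combination of tame elements is tame if its norm is finite.

**Proof:** Induct on $m$. First consider one germ $G\ne0$. If $m=0$, write $G=\|G\|U$. Otherwise choose $\ell\in E^*$ with $\ell G\neq0$, and make $\ell G$ regular in $v_m$ by a linear change of variables. Division gives
$$G=(\ell G)\,U+\sum_jv_m^jG_j(v_1,\dots,v_{m-1}),$$
a finite sum. By uniqueness, $\ell U=1$ and $\ell G_j=0$. Apply the induction hypothesis to the $G_j$ in $\ker\ell$.

For several germs, treat the first, and choose a closed complement $E'$ of the span of the $U_i(0)$. Each other germ is an analytic combination of the $U_i$ plus an $E'$-valued germ. Continue in $E'$.

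For the consequence, let $e=\sum a_i(\xi)U_i(\xi)$ be tame with $\|e\|=O(\lambda)$, $\lambda>0$. Independence makes each $a_i(\xi)/\lambda$ finite, so $e/\lambda$ is tame. Every linear combination of finite norm has this form. QED.

**Lemma 2:** Let $S\subset{}^*\mathbb R^d$, $d\geq1$, be bounded and subanalytic. Let $u:S\to{}^*K$ be subanalytic, with $K$ a standard compact real subset of an open set $\Omega'\subset\mathbb C^m$. Up to a null set, $S$ splits into finitely many subanalytic pieces. After a change of the last variable, each has one of the following forms, simultaneously for all $G\in H(\Omega';E)$.

**(D)** The fibre is $z_-(t')<z<z_+(t')$, within a standard compact interval $I$, and $G\circ u=F(t')(z)$. Here $F(t')$ is bounded and holomorphic on a fixed convex neighbourhood of $I$.

**(A)** The fibre is $\lambda(t')<z<1$, with $\lambda\geq0$, and $G\circ u=F_+(t')(z)+F_-(t')(\lambda/z)$. Here $F_\pm(t')$ are bounded and holomorphic on $|z|<2$, and $F_-(t')(0)=0$.

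Each of $F,F_\pm$ equals $(\Theta G)\circ v$. Here $\Theta$ is a standard bounded linear operator into a space of bounded holomorphic maps, and $v$ is subanalytic with values in a standard compact subset of their domain.

The Jacobian has the same form. The logarithms of finitely many given positive subanalytic functions can also be written as $\log c(t')+n\log z$ plus a function of this form, with $c$ subanalytic and the term $n\log z$ absent in case (D).

**Proof:** Apply (O3), treating parameters as base variables. A bounded monomial $cz^n$ has bounded $c$ if $n\ge0$. If $n<0$, it is a bounded multiple of $(\lambda/z)^{-n}$. After enlarging $v$ to include these coefficients and $\lambda$, both $u$ and the Jacobian are analytic in $(v,z,z')$, where $z'=\lambda/z$.

By compactness we may work near one standard value of $v$. If $\lambda$ is positive at that value, we have (D). Otherwise choose a standard $c>0$ such that the power series in $(z,z')$ converge on the bidisc of radius $3c$, and shrink the base so that $\lambda<c^2$. The parts $z>c$ and $z'>c$ have form (D), in the variables $z$ and $z'$ respectively. On the remaining part, use $zz'=\lambda$ to remove the mixed monomials, and rescale by $c$. This gives (A). QED.

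**Lemma 3:** With $S,u,K$ as above and $\Psi$ analytic near $K$ with values in $E$, the integral $\int_S\Psi(u(t))\,dt$ is tame.

**Proof:** This follows the method of [6]. Allow in the integrand a product of logarithms of positive subanalytic functions; such products are integrable on bounded sets. We show by induction on $d$ that the integral is a ${}^*\mathbb R$-linear combination of tame elements. The case $d=0$ is clear.

Apply Lemma 2, noting that both forms are preserved by products. In case (D), the fibre integral is a sum of terms analytic in $(v,z_-,z_+)$, multiplied by logarithms of base functions. In case (A), integrate $z^i(\log z)^r$ and $(\lambda/z)^i(\log z)^r$ over $(\lambda,1)$ term by term. Apart from logarithms of base functions, the result is a polynomial in $\log\lambda$ with coefficients analytic in $(v,\lambda)$. The logarithm is absent where $\lambda=0$. The induction hypothesis applies in both cases, and Lemma 1 finishes the proof. QED.

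## 5. Preparation up to Flat Errors

In this section $B'$ is a Banach space, $h\in{}^*B'$, and $\mathfrak p$ is a set of infinitesimals, called **flat**. We make the following assumption.

**Assumption (F):** $\mathfrak p$ is a convex additive group closed under $x\mapsto\sqrt{|x|}$. For each nonflat $\rho\in(0,1]$ there is a tame $h_0$ with $\|h-h_0\|=o(\rho)$.

Products of nonflat numbers are then nonflat, and a flat number divided by a nonflat one is flat.

Call a pair $(h_0,\rho)$ as in (F) a *gauge*. Call $e\in{}^*E$ **admissible** if, up to an error of flat norm,
$$e=\Psi\big(\xi,(h-h_0)/\rho\big)$$
for some gauge, some infinitesimal $\xi$, and some analytic germ $\Psi$ at the origin of $\mathbb R^m\times B'$. Tame elements and $h$ itself are admissible. Every admissible element has a standard part.

**Lemma 4:**

(a) Admissible elements are closed under tuples and under maps analytic near their standard parts.

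(b) If $e$ is admissible, $\lambda>0$ is nonflat and $\|e\|=O(\lambda)$, then $e/\lambda$ is admissible.

(c) Let $G$ be an admissible element of ${}^*H(\Omega';E)$, and let $v^\circ\in\Omega'$ be a standard real point. On a standard neighbourhood of $v^\circ$, up to a flat error, $G=\sum a_iU_i$, with $a_i,U_i$ admissible and the $\operatorname{st}U_i(v^\circ)$ linearly independent.

**Proof:** Let $(h_0,\rho_0)$ and $(h_1,\rho_1)$ be gauges with $\delta=\rho_1/\rho_0\le1$. By Lemma 1, $(h_1-h_0)/\rho_0$ is tame, and it is infinitesimal. So an element expressed in the first gauge is, up to a flat error,
$$\Psi_1(\xi,\delta g_1),\qquad g_1=(h-h_1)/\rho_1.\tag{4}$$
This gives common gauges and proves (a).

For (b), assume $\lambda\le1$ and take $\delta=\lambda$. Then (4) equals $\Psi_1(\xi,0)+\lambda\Psi_2(\xi,\lambda,g_1)$ with $\Psi_2$ analytic. The first term is tame and $O(\lambda)$, so Lemma 1 applies.

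For (c), repeat the induction of Lemma 1 on polydiscs, with one addition. Before treating a function, discard it if its norm is flat, and otherwise divide it by its norm using (b). Its standard part is then nonzero and determines $\ell$ and the change of variables. The remaining operations are analytic, so (a) applies. QED.

We now need some language for integration. On an internal measure space of finite mass, call an internal set *negligible* if its measure is flat. Write $f\equiv f'$ if $\|f-f'\|$ has a flat bound outside a negligible set.

A *substitution* is an internal measurable map between two such spaces, defined outside a negligible set, that carries the first measure to the second up to an error of flat total variation. Substitutions compose and preserve $\equiv$.

A function on a bounded subanalytic set is **good** if, on each piece of a finite subanalytic partition, it is $G\circ u$ with $u$ as in Lemma 2 and $G$ admissible. It is **prepared** if it equals $wU$, where the *weight* $w\ge0$ is bounded and subanalytic, $U$ is good, and $\|U\|\ge c$ for a standard $c>0$.

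A *$d$-space* is a finite disjoint union of bounded subanalytic subsets of ${}^*\mathbb R^d$, with a nonnegative prepared density.

*Localization.* Cutting the range of $u$ into small boxes makes a good function vary by less than any prescribed standard amount on each piece. By compactness and Lemma 4(a), analytic operations defined near the standard parts of its values can be applied piecewise, and they yield good functions. These operations include evaluation, $(G,v)\mapsto G(v)$.

If the standard parts lie in a given closed set only outside a negligible set, we first discard the pieces on which they never do. These pieces are negligible, and on the others the function stays as close to that set as we require. We use this without comment to maintain domains and lower bounds after a substitution.

In particular, a real prepared function has a subanalytic sign. Products of scalar prepared functions are prepared. Dividing by the largest weight shows that the following are also prepared:

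- a sum of nonnegative prepared functions;
- a sum of prepared functions in which one weight exceeds the others by a sufficiently large standard factor;
- a sum $\sum a_iU_i$, with real prepared $a_i$ and uniformly independent good $U_i$.

**Lemma 5:** Given finitely many good functions on a $d$-space, there is a substitution from another $d$-space after which each is $\equiv$ a prepared function.

The proof follows the elimination pattern of [7] and [11]; compare [5] for nonstandard coefficients. What must be added is that every step preserves admissibility.

**Proof:** By Lemma 4(c), it is enough to treat real functions. Indeed, we prepare the $a_i$, and keep each $U_i=G\circ u$ good by preparing the coordinates of $u$. For $d=0$, a finite real number is its absolute value times a sign. Assume the lemma for $d-1$.

*Step 1: roots on a $(d-1)$-space.* We claim that, after a substitution, a monic polynomial $W$ with good complex coefficients is $\equiv\prod(z-\zeta_l)$ with good $\zeta_l$, while any other given good functions remain good.

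Induct on the degree $n\geq2$. Translate to remove the coefficient of $z^{n-1}$. Prepare the coefficient of $z^{n-j}$, with weight $w_j$, for $2\le j\le n$, and put $r=\max w_j^{1/j}$. Where $r=0$, we have $W\equiv z^n$. Elsewhere $W\equiv r^n\widetilde W(z/r)$. The lower coefficients of $\widetilde W$ are good, and the largest is bounded away from zero. Its roots sum to zero, so its standard part has at least two distinct roots. It therefore splits locally, by an analytic operation, into two monic factors of lower degree. Treat these in turn.

*Step 2: fibres.* Apply Lemma 2. Include the density, multiplied by the Jacobian, among the functions $f_i$ to be prepared. The data $F,F_\pm,z_\pm,\lambda$ are good functions on the base.

A substitution in the base lifts to the fibred set, and these data may then be replaced by equivalent ones. Such a replacement changes endpoints and function values by flat amounts outside a negligible set. (If $\lambda$ changes by at most a flat $\varepsilon$, exclude $z<\sqrt\varepsilon$. We keep $\lambda$ and densities nonnegative by taking absolute values.) We may thus use the induction hypothesis on the base repeatedly, each time listing all base functions still needed. We allow good endpoints and empty fibres.

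*Step 3: case (D).* Prepare the function-valued data, $F_i\equiv w_i\widetilde F_i$. Every standard part of $\widetilde F_i$ is a nonzero holomorphic function. Integration along a contour around $I$ that avoids its zeros gives, locally on the base, $\widetilde F_i=W_iU_i$. Here $W_i$ is a monic polynomial, $U_i$ is bounded away from zero near $I$, and both are good.

Split the $W_i$ by Step 1. Then prepare the $w_i$, the imaginary parts of the roots, and all differences among $z_-$, $z_+$ and the real parts of the roots. Partition the base so that these differences have constant signs. Every tournament has a Hamiltonian path, so the endpoints and real parts can be listed as $x_1,x_2,\dots$ with
$$x_{l+1}-x_l\equiv d_l\ge0,\qquad d_l\text{ prepared}.$$
If $z_+$ precedes $z_-$, the piece is negligible. Otherwise, for each consecutive pair between them, substitute $z=x_l+sd_l$, $0<s<1$, with Jacobian $d_l$.

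Each $z-x_m$ is now equivalent, up to sign, to a sum of nonnegative prepared terms taken from $sd_l$, $(1-s)d_l$ and the other $d_j$. Hence each factor $z-\zeta$, and so each $f_i$, is equivalent to a complex prepared function $wU$.

Since $f_i$ is real, $|w\operatorname{Im}U|$ has a flat bound $\varepsilon$ outside a negligible set. Replace $wU$ by zero where $w\le\sqrt\varepsilon$, and by $w\operatorname{Re}U$ elsewhere. After localization this is a real prepared function. The new density is the product of the base density, $d_l$ and the fibre density, so it too is prepared.

*Step 4: case (A).* Prepare $F_{i,+}$, and prepare $F_{i,-}$ in the space of functions vanishing at 0. Locally on the base, expand each up to the order of vanishing of the standard part of its normalized factor. For $z$ and $\lambda/z$ below a standard positive constant, this gives finite sums
$$f_i\equiv\sum_{l\ge0}c_l\,z^lU_l(z)+\sum_{l\geq1}c_{-l}\,(\lambda/z)^lU_{-l}(\lambda/z),$$
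with good $c_l,U_l$, and the $U_l$ bounded away from zero. Prepare the $c_l$ and $\lambda$, and let $\lambda_0$ be the weight of $\lambda$. The terms then have weights $\omega_l(t')z^l$, with subanalytic $\omega_l$ and distinct $l\in\mathbb Z$.

Take a large standard $\kappa$. Form the bands $r/\kappa<z<\kappa r$, where $r$ ranges over $1$ and the numbers $(\omega_l/\omega_m)^{1/(m-l)}$ with $\omega_l\omega_m\ne0$. On the part of $(\kappa\lambda_0,1)$ outside these bands, one term dominates in each sum. This part is subanalytic, and all the $f_i$ are equivalent to prepared functions on it.

The rest of the fibre consists of subanalytic intervals, each within one band, and the interval $(\lambda,\min(\kappa\lambda_0,1))$, for which we take $r=\lambda_0$. On each, substitute $z=r\tilde z$. Then $\tilde z$ is bounded away from $0$ and $\infty$, and $r$, $\lambda/r$ and the endpoints are good. Absorb $r$ into the fibre density and localize the base. We are then in case (D). QED.

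## 6. Reduction of the Analytic Case to a Finite Dimensional Case

**Proof of Theorem 2:** If finitely many sets of the form $\{\beta:Q_\beta\in\Psi(Z)\}$ never cover $(0,1)$, some ultrafilter contains none of them. In its ultrapower let $\beta$ be the class of the identity. Then $Q=Q_\beta$ is not tame. We identify the accuracies that tame approximations of $Q$ cannot reach, and then reach one of them.

*Step 1: there is no best approximation.* Call $\varepsilon>0$ *attainable* if $\|Q-Q'\|\le\varepsilon$ for some tame $Q'$. Some finite $\varepsilon$ is attainable, by taking $Q'=0$.

Let $\varepsilon$ be finite and attainable, and let $Q''$ be the right side of (2) evaluated at $Q'$. Since $\min_jQ_j'$ is bounded and subanalytic on $X$, Lemma 3 shows that $Q''$ is tame. By compactness of the $L_k$, the element $(Q-Q'')/\varepsilon$ has a standard part $e$. Then $Q''+\varepsilon e$ is tame and has error $o(\varepsilon)$.

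It follows that the numbers whose absolute values are not attainable form a convex group $\mathfrak n$ of infinitesimals.

*Step 2: rescaling.* Identify actions $j,k$ when $\|Q_j-Q_k\|\in\mathfrak n$, and let $A'$ be a set of representatives. Let $\eta$ be the minimum of 1 and the norms $\|Q_j-Q_k\|$ for distinct $j,k\in A'$. Then $\eta$ is attainable.

For such a difference $D$, Step 1 gives a tame approximation with error $o(\|D\|)$. By Lemma 1, $D/\|D\|$ has a nonzero standard part in $B$. By Weierstrass preparation, it is locally a unit times a monic polynomial of bounded degree in a suitable coordinate. Hence, for a standard $\theta\in(0,1]$,
$$\operatorname{vol}\{y\in X:|D(y)|\le s\|D\|\}=O(s^\theta).$$

Choose a tame $Q^0$ within $\eta$ of $Q$. From here on, indices and minima range over $A'$, and $B'=B^{A'}$. Put
$$h=\frac{Q-Q^0}\eta,\qquad a_j=\min\Big\{\frac{Q^0_j-\min Q^0}\eta,\,3\Big\},\qquad f_j=a_j+h_j,\qquad\mathfrak p=\mathfrak n/\eta .$$
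The $a_j$ are bounded and subanalytic on $X$. Since $\|h\|\le1$, we have $\min f\le1$, while $f_j\ge2$ wherever $a_j$ is truncated. Thus $\min Q=\min Q^0+\eta\min f$, and (2) becomes
$$h=r+\beta L(\min f)+\text{a flat error}.\tag{5}$$
Here $r=(C+\beta L(\min Q^0)-Q^0)/\eta$ has finite norm, and so is tame.

Let $N_s$ be the set where two of the $f_j$ are within $s$ of their minimum. For $0<s<1$, the preceding estimate gives
$$\operatorname{vol}N_s=O(s^\theta).\tag{6}$$

By Step 1 and Lemma 1, $h$ has tame approximations with error $o(\rho)$ for every nonflat $\rho\in(0,1]$. On the other hand,
$$\text{no tame element is at flat distance from }h.\tag{7}$$
Otherwise, rescaling back and copying each representative to its class would approximate $Q$ with error in $\mathfrak n$.

*Step 3: Assumption (F) holds.* Let $\varepsilon>0$ be a nonflat infinitesimal, and let $h'$ be tame and within $\varepsilon$ of $h$. We perform one step of policy iteration. Let $R(y)$ be the first index minimizing $a_j(y)+h_j'(y)$. It is subanalytic, so $\Lambda_R$ is tame by Lemma 3. By (3), $h''=(I-\Lambda_R)^{-1}r$ is tame.

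The difference $f_R-\min f$ is at most $2\varepsilon$ and vanishes outside $N_{2\varepsilon}$. By (3), (5) and (6), $\|h-h''\|$ is $O(\varepsilon^{1+\theta})$ plus a flat error. By (7), $\varepsilon^{1+\theta}$ is nonflat. Repeating this shows that $\varepsilon^2$ is nonflat, which proves (F).

*Step 4: an analytic equation for $h$.* Apply Lemma 5 on $X$ to the functions $y$, $a_j$ and $f_j-f_k$. We obtain a $d$-space $S$ with density $wU$, a substitution $\chi:S\to{}^*X$, and good functions $Y\equiv\chi$ and $Z_j\equiv a_j\circ\chi$. We may assume that $Y$ stays in a standard compact subset of $\Omega$. Ordering the $f_j$ as in Step 3 of that lemma gives a subanalytic partition $(S_k)$, with $(\min f)\circ\chi\equiv f_k\circ\chi$ on $S_k$.

Express all admissible elements in $Y,Z,U$ in one gauge $(h_0,\rho_0)$, with $\rho_0$ infinitesimal. Put
$$\sigma=\rho_0^{4/\theta},\qquad\delta=\rho_0^2\sigma,\qquad\rho=\rho_0\delta .$$
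These numbers are nonflat. Choose a gauge $(h_1,\rho)$, and let $g^*=(h-h_1)/\rho$.

In the expressions (4), replace $g^*$ by a variable $g$ in the unit ball of the complexification of $B'$. This defines $Y^g,Z^g,U^g$, uniformly within $O(\delta)$ of $Y,Z,U$. Put
$$f_j^g=Z_j^g+h_{1,j}(Y^g).$$
Then $f^0$ is real and subanalytic, and $f^g-f^0=O(\delta)$. Outside a negligible set, $f^0=f\circ\chi+O(\delta)$.

Inserting these expressions directly in (5) would not suffice. When the unknown moves by $\rho$, the regions of integration may move by the much larger amount $\delta$, and they need no longer fit together. We therefore subtract a smoothed minimum, which makes the integrand small.

For real $v=(v_j)$, let $M(v)<\min v$ be determined by
$$\sum_jb_j=1,\qquad b_j=\frac\sigma{v_j-M(v)} .$$
The function $M$ is semialgebraic, $M=\min+O(\sigma)$, and $\partial_jM=b_j^2/\sum_ib_i^2$. Moreover,
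$$M(v+\sigma\zeta)=M(v)+\sigma\,\Gamma(b,\zeta),\tag{8}$$
where $\Gamma$ solves $\sum b_j/(1+b_j(\zeta_j-\Gamma))=1$. By the implicit function theorem, $\Gamma$ is a standard analytic function for $b$ near the simplex and $\zeta$ near 0. Use (8) with $v=f^0$ to define $M(f^g)$. With $q=(q_k)_{k\in A'}$, set
$$J(g)=L\big(M(a+h_1)\big)+\sum_k\int_{S_k}q(\cdot,Y^g)\,\big[f_k^g-M(f^g)+\rho\,g_k(Y^g)\big]\,wU^g\,dt .$$

At $g=g^*$, the two terms containing $M$ cancel up to a flat error, because $M$ is Lipschitz and $\chi$ is a substitution. The rest of the bracket is $\equiv(\min f)\circ\chi$. By (5),
$$h=r+\beta J(g^*)+\text{a flat error}.\tag{9}$$

Regard $J$ as an element of the space of bounded holomorphic maps on the unit ball. On each piece, $(f^g-f^0)/\sigma$ is $\delta/\sigma$ times an analytic expression. By (8), the integrand, as an element of that space, is an analytic function of finitely many bounded subanalytic functions of $t$. These are the functions occurring in $Y,Z,U$, together with $w$, $M(f^0)$, $b$, and infinitesimal constants that include $\delta,\sigma,\delta/\sigma,\rho$. By Lemma 3, $J$ is tame.

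*Step 5: solving the equation.* On $S_k$ write $e^g=f^g_k-M(f^g)$. Outside a negligible set, $e^0=O(\sigma)$. By (8),
$$e^g-e^0=\sum_j\Big(1_{j=k}-\frac{b_j^2}{\sum_ib_i^2}\Big)(f_j^g-f_j^0)+O(\delta^2/\sigma).$$
This is $O(\delta)$ everywhere. Outside $\chi^{-1}(N_{\sqrt\sigma})$ and a negligible set, we have $b_j=O(\sqrt\sigma)$ for $j\ne k$, so it is $O(\delta\sigma+\delta^2/\sigma)$. By (6), the excluded set has measure $O(\sigma^{\theta/2})$.

Now let $R(y)$ be the first index minimizing $f_j(y)$. On $S_k$ we have $R\circ\chi=k$ outside the same excluded set. Also $wU^g=(1+O(\delta))\,wU$. Hence, uniformly on the ball,
$$\beta J(g)-\beta J(0)=\rho\Lambda_Rg+o(\rho)+O\big(\delta\sigma+\delta^2/\sigma+\delta\sigma^{\theta/2}\big).$$
The last error is $O(\delta\rho_0^2)=o(\rho)$.

Define $T(g)=(r+\beta J(g)-h_1)/\rho$. By (9), $T(g^*)-g^*$ has flat norm. Since $g^*$ is infinitesimal, $T(g)=\Lambda_Rg+o(1)$ uniformly on the ball. So $T$ has finite norm, and it is tame by Lemma 1. Its standard part $T^\circ$ fixes 0. By Cauchy's estimate, $DT^\circ(0)$ is infinitesimally close to $\Lambda_R$, so $I-DT^\circ(0)$ is invertible by (3).

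By the implicit function theorem, every map near $T^\circ$ has a unique fixed point near 0, depending analytically on the map. The fixed point $\hat g$ of $T$ is therefore tame, and
$$\|\hat g-g^*\|=O\big(\|T(g^*)-g^*\|\big)$$
is flat. Thus $h_1+\rho\hat g$ is tame and at flat distance from $h$, contradicting (7). QED.

## 7. Concluding Remarks

Theorem 1 extends Blackwell's finite state theorem to analytic processes state by state. It cannot be made uniform in the state: in Theorem 3, $R^*$ is not $\beta$-optimal for any $\beta$ near 1. The thresholds in that example also show that "definable" cannot be replaced by "subanalytic" in Theorem 1(i).

The proof gives no effective values for $N$ or $n$. The dimension and the number of actions in Theorem 3 grow with $n$, and we have not determined the slowest rate when they are fixed. We also leave open whether Theorem 1(ii) holds for the quasianalytic classes lying between the analytic and the smooth functions.
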